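\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
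\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title[Variance collapse beyond Gaussian targets]{Variance Collapse of Stein Variational Gradient Descent beyond Gaussian Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Stein variational gradient descent (SVGD) with $n$ particles in a large dimension $d$. The particles are widely observed to underestimate the variance of the target. The available quantitative explanation concerns an isotropic Gaussian target, and it assumes that the particles converge to a nearly orthogonal configuration. We remove these restrictions. For every smooth strongly log-concave target, SVGD eventually retains only an $O(n/d)$ fraction of the variance, with a constant that depends only on the condition number. The result is non-asymptotic and holds from every initialization. It covers all scale mixtures of Gaussian kernels, even if the kernel and its bandwidth are chosen anew at each iteration, and it extends to dissipative targets that are not log-concave. We also prove a matching lower bound for every such target under a median bandwidth rule. Hence $n/d$ is the best order that any tuning of these kernels can achieve. The main tool is a deterministic inequality for kernel Gram matrices that requires no separation between the points.
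\end{abstract}

\maketitle

\section{Introduction}

We study the problem of approximating a density $\pi\propto e^{-V}$ on $\R^d$ by $n$ particles, given access to $\nabla V$. This task underlies Bayesian inference, where the spread of the particles is reported as the uncertainty of a model. Stein variational gradient descent (SVGD) \citep{liu2016stein} is a standard deterministic method for it. Each particle feels two forces: a kernel-weighted average of the gradients attracts it to regions of high density, and the gradient of the kernel repels it from the other particles. The approximation is useful only if these forces balance at the right scale.

The convergence theory of SVGD began with infinitely many particles \citep{liu2017flow,korba2020} and now includes finite-particle rates in the kernelized Stein discrepancy \citep{shi2023,banerjee2025}. These guarantees improve as $n$ grows with $d$ fixed. In applications, however, $d$ often exceeds $n$, and the particles are seen to gather near a mode. This is called \emph{variance collapse} \citep{zhuo2018,ba2022}.

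The sharpest analysis of the phenomenon is due to \citet{ba2022}. For the target $N(0,I_d)$, a Gaussian kernel and a median bandwidth, they obtain the per-coordinate variance $n/((e-1)d)$ as $n<d$ grow proportionally. Their derivation relies on the linearity of $\nabla V$. It also assumes that the particles converge and that the limiting particles are nearly orthogonal, so that the Gram matrix can be replaced by a simple approximation. Such an assumption is hard to verify, because the particles are produced by the algorithm and are strongly dependent. \citet{zhou2023} describe the quantification of the collapse with finitely many particles as an open problem.

In particular, two questions have been left unanswered. Does the $n/d$ law hold for targets that are not Gaussian? Can a better kernel, or a better rule for its bandwidth, avoid it? We show that the law holds for all well-conditioned targets and that no choice within the usual class of radial kernels avoids it. For independent high-dimensional data, the nonlinear part of a kernel is known to act as a ridge term \citep{elkaroui2010,liang2020}. In SVGD such a term makes each particle descend its own gradient. We prove that the part of this effect that causes collapse is present for \emph{every} configuration of points.

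Our contributions are the following.
\begin{itemize}
\item The first is an inequality for Gaussian Gram matrices (Theorem~\ref{thm:gram}). It bounds the quadratic form from below along any family of vectors that correlates with the points. It involves neither the dimension nor the distances between the points.

\item The second is a general collapse theorem (Theorem~\ref{thm:main}). For a smooth dissipative target, the total variance of the particles falls to $O(n)$, whereas that of the target is $\Omega(d)$. We analyze the discrete-time algorithm with dimension-free step sizes and do not assume that it converges. With a median bandwidth, $O(n\log d)$ iterations suffice for the collapse, even from exact samples of $\pi$.

\item The third is sharpness. For every target in our class and $n\le d$, the median rule of \citet{ba2022} attains total variance $\Omega(n)$ on time average (Theorem~\ref{thm:lower}). For fixed points of a Gaussian kernel in an arbitrary metric, we also give a weighted bound with the optimal constant $n-1$, which holds for every differentiable potential (Theorem~\ref{thm:virial}).
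\end{itemize}

Section~\ref{sec:prelim} formulates the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} states the assumptions and the results, with proof sketches, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\subsection{Related work}

\textbf{Convergence of SVGD:}
\citet{banerjee2025} obtain finite-particle rates by tracking the joint density of the particles. Our lower bound uses a pathwise form of their idea. Later work treats a regularized algorithm \citep{he2026} and uniform-in-time propagation of chaos \citep{bala2026}. For linear kernels and Gaussian targets, the fixed points and the dynamics are well understood \citep{liu2018moment,liu2023gaussian}. These works give conditions under which SVGD succeeds, while we identify a regime in which it must fail.

\textbf{Variance collapse and its remedies:}
\citet{zhuo2018} relate the collapse to a weakening of the repulsion with the dimension. \citet{ba2022} trace it to the attraction term and introduce the high-dimensional approximation of the Gram matrix to this problem. \citet{zhou2023} analyze it under convergence and mixing assumptions on the particles. Proposed improvements of SVGD include adaptive mixtures of kernels \citep{ai2023}, adapted metrics \citep{detommaso2018}, and stronger repulsion \citep{macdonald2025}; our results limit what each of these can achieve. Local or sliced kernels \citep{zhuo2018,gong2021} and injected noise \citep{priser2024,banerjee2026} lie outside our setting.

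\textbf{Lower bounds for Gram matrices:}
The ridge effect in \citet{elkaroui2010} and \citet{liang2020} rests on independent samples. For arbitrary points, \citet{vybiral2020} and \citet{khare2021} bound Schur products of positive semidefinite matrices from below. We borrow the underlying device, a comparison between the trace and the Frobenius norm of a low-rank matrix. We apply it to each odd degree of the kernel expansion, keeping at each degree only the points that matter there.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The symbols $\|\cdot\|$, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $y^{\otimes m}$ is a tensor power, with $y^{\otimes 0}=1$. A sum $\sum_{i,j}$ runs over all of $[n]^2$, including the diagonal. Logarithms are natural.

\subsection{Problem setup}
Let $n\ge2$. A configuration is a matrix $\bX\in\R^{n\times d}$ with rows $x_1,\dots,x_n$ and mean $\bar x$. We compare the total variances
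\[
\Var(\bX)=\frac1n\sum_i\|x_i-\bar x\|^2=\frac1{n^2}\sum_{i<j}\|x_i-x_j\|^2,
\qquad
\Var(\pi)=\E_\pi\|x-\E_\pi x\|^2 .
\]
For independent samples from $\pi$, the ratio $\Var(\bX)/\Var(\pi)$ has mean $1-1/n$ in every dimension. Our goal is to determine how large this ratio can be after SVGD has been run for a long time.

\section{SVGD with Adaptive Kernels}\label{sec:alg}

For a radial kernel $k$, define the repulsion weight $q$ by $\nabla_{x'}k(x,x')=q(x,x')(x-x')$ for $x\ne x'$, and set $q(x,x)=0$. The force on particle $i$ is
\begin{equation}\label{eq:force}
F_i(\bX)=\sum_{j}\bigl\{q(x_i,x_j)(x_i-x_j)-k(x_i,x_j)\nabla V(x_j)\bigr\}.
\end{equation}
We call $\bX$ a \emph{fixed point} for $k$ if $F_i(\bX)=0$ for all $i$. Algorithm~\ref{alg:svgd} allows the kernel and the step size to depend on the target and on the entire history.

\begin{algorithm}[htbp]
\caption{SVGD with adaptive kernels}\label{alg:svgd}
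\begin{algorithmic}
\REQUIRE Initial configuration $\bX_0$.
\FOR{$t=0,1,2,\dots$}
\STATE Select a kernel $k_t$ and a step size $\eta_t>0$ by any rule.
\STATE Form the matrix $\bF_t$ with rows $F_i(\bX_t)$, using $k_t$ in \eqref{eq:force}.
\STATE Set $\bX_{t+1}=\bX_t+(\eta_t/n)\bF_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The most common choice is $k_t(x,x')=\exp(-\|x-x'\|^2/h_t)$. Let $\med(\bX)$ be the lower median of the squared distances $\|x_i-x_j\|^2$, $i<j$. Two standard bandwidth rules are
\begin{equation}\label{eq:median}
\text{(a)}\quad h_t=\max\{\med(\bX_t),h_0\},
\qquad
\text{(b)}\quad h_t=\max\{\med(\bX_t)/\log n,\,h_0\}.
\end{equation}
Rule (a) is the one analyzed by \citet{ba2022}, and rule (b) is that of \citet{liu2016stein}. Here and below, $h_0>0$ denotes a fixed floor that prevents division by zero. It may be arbitrarily small.

\section{Theoretical Analysis}\label{sec_analysis}\label{sec:analysis}

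After describing the targets and the kernels, we present the Gram matrix inequality. We then derive the collapse and discuss its sharpness.

\subsection{Assumption and kernels}

\begin{assumption}[Smooth dissipative target]\label{asmp}
The potential $V$ is twice continuously differentiable and has a global minimizer $x_*$. For some $\alpha,\beta>0$ and $b\ge0$, every $x$ satisfies
\begin{enumerate}
\item[(i)] $\|\nabla^2V(x)\|_{\mathrm{op}}\le\beta$;
\item[(ii)] $\ip{x-x_*}{\nabla V(x)}\ge\alpha\|x-x_*\|^2-b$.
\end{enumerate}
\end{assumption}

These conditions are standard in non-convex sampling \citep{raginsky2017}. They force $\alpha\le\beta$. We use the notation
\[
\kappa=\frac\beta\alpha,\qquad \Lambda=56\log^{3/2}(8\kappa),\qquad
R(\bX)^2=\frac1n\sum_i\|x_i-x_*\|^2\ \ge\ \Var(\bX).
\]
The variance of the target is proportional to the dimension (Lemma~\ref{lem:basic}):
\begin{equation}\label{eq:target}
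d/\beta\le\Var(\pi)\le\E_\pi\|x-x_*\|^2\le(d+b)/\alpha .
\end{equation}

\begin{example}[Targets]
Condition (ii) holds in the following situations.
\begin{enumerate}
\item[Case I.] (Strongly log-concave) If $V$ is $\alpha$-strongly convex, it holds with $b=0$.
\item[Case II.] (Non-convex) If $V=V_0+W$, where $V_0$ is $2\alpha$-strongly convex and $\|\nabla W\|\le w$, it holds with $b=w^2/\alpha$. Indeed, its left side is at least $2\alpha\|x-x_*\|^2-2w\|x-x_*\|$.
\end{enumerate}
\end{example}

\begin{definition}[Class of kernels]\label{def:kernel}
A kernel is \emph{admissible} if, for some probability measure $\nu$ on $(0,\infty)$,
\[
k(x,x')=\int e^{-g\|x-x'\|^2/2}\,\nu(\mathrm dg).
\]
Its \emph{resolution} at the squared distance $s>0$ is
\[
\omega_k(s)=\int\frac{gs}{1+gs}\,\nu(\mathrm dg)\in(0,1).
\]
\end{definition}

By \citet{schoenberg1938}, the admissible kernels are exactly the continuous radial kernels that equal one on the diagonal, vanish at infinity, and are positive definite in every dimension. They include the Gaussian, inverse multiquadric, Laplace and Mat\'ern kernels at every bandwidth, and all their mixtures. For $x\ne x'$ we have $q(x,x')=\int g\,e^{-g\|x-x'\|^2/2}\nu(\mathrm dg)$. The resolution is small only if the kernel is nearly constant at the scale $\sqrt s$. It will affect the speed of the collapse but not its extent.

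\subsection{Gram matrix analysis}

The attraction lowers $\sum_iV(x_i)$ at a rate given by the quadratic form of the Gram matrix at the gradients. The smallest eigenvalue of this matrix can be arbitrarily close to zero. The next theorem serves in place of an eigenvalue bound.

\begin{theorem}[Gram matrix inequality]\label{thm:gram}
Let $y_1,\dots,y_n$ and $G_1,\dots,G_n$ be arbitrary vectors in a Euclidean space, and let $k_{ij}=e^{-\|y_i-y_j\|^2/2}$. For every $\ell\ge1$,
\begin{equation}\label{eq:gram}
\sum_j\Bigl(\ip{y_j}{G_j}-2e^{-\ell}\|y_j\|\|G_j\|\Bigr)
\le\Bigl(14\,\ell^{3/2}\sum_j(1+\|y_j\|^2)\Bigr)^{1/2}
\Bigl(\sum_{i,j}k_{ij}\ip{G_i}{G_j}\Bigr)^{1/2}.
\end{equation}
The same holds for $k_{ij}=\ip{\psi_i}{\psi_j}^2e^{-\|y_i-y_j\|^2/2}$, with any unit vectors $\psi_1,\dots,\psi_n\in\R^n$.
\end{theorem}

For instance, suppose that all $y_j$ and $G_j$ are unit vectors with $\ip{y_j}{G_j}\ge c>0$. Then the quadratic form is $\Omega(n)$, as it would be if the Gram matrix dominated a multiple of the identity.

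\begin{proof}[Proof sketch]
The term of degree $2m+1$ in the expansion of the quadratic form is the squared Frobenius norm of a square matrix $T_m$ of rank at most $n$. A combination of the traces of these matrices equals $\sum_j\ip{y_j}{G_j}$, and the $j$-th point enters it with Poisson weights in $m$. Each point therefore matters for only a short window of degrees. We bound each trace by the Frobenius norm times the square root of the number of points that matter. Appendix~\ref{app:gram} gives the details.
\end{proof}

\subsection{Variance collapse under arbitrary kernel selection}

The following theorem is our main result. The dimension appears nowhere in it.

\begin{theorem}[Variance collapse]\label{thm:main}
Suppose that Assumption~\ref{asmp} holds.
\begin{enumerate}
\item[(i)] Every fixed point $\bX$ of every admissible kernel satisfies
\[
R(\bX)^2\le\frac1\alpha\max\{4b,\ \Lambda\kappa n\}.
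\]
\item[(ii)] Run Algorithm~\ref{alg:svgd} from any $\bX_0$, with admissible kernels $k_t$ and step sizes such that
\begin{equation}\label{eq:step}
\eta_t\le\frac1{2\beta},\qquad \eta_t\max_{i,j}q_t(x_i,x_j)\le1,
\end{equation}
where $q_t$ is the repulsion weight of $k_t$ and the $x_i$ are the rows of $\bX_t$. Put $\omega_t=\omega_{k_t}(\max\{R(\bX_t)^2,n/\alpha\})$. Then, for all $T\ge0$,
\[
R(\bX_T)^2\le\frac{16\kappa}{\alpha}\max\{b,\ 2\Lambda\kappa n\}
+2\kappa R(\bX_0)^2\exp\Bigl(-\frac{\alpha}{2\Lambda\kappa n}\sum_{t<T}\eta_t\omega_t\Bigr).
\]
\end{enumerate}
\end{theorem}

Combining (ii) with \eqref{eq:target}, we obtain
\begin{equation}\label{eq:ratio}
\limsup_{T\to\infty}\frac{\Var(\bX_T)}{\Var(\pi)}\le\frac{16\kappa^2\max\{b,\ 2\Lambda\kappa n\}}{d}
\qquad\text{whenever}\quad\sum_t\eta_t\omega_t=\infty .
\end{equation}
Some such divergence condition is necessary, since rapidly vanishing steps or rapidly flattening kernels freeze the spread of the particles. For a fixed kernel it reduces to $\sum_t\eta_t=\infty$.

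\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
We follow $\sum_iV(x_i)$. Write $R=R(\bX)$. Dissipativity makes the gradients correlate with the positions, so by Theorem~\ref{thm:gram} the attraction lowers this sum at a rate of order at least $n\alpha^2R^2\omega_k(R^2)$. The repulsion raises it at a rate of at most $n^2\beta\,\omega_k(R^2)$. Both estimates are linear in the kernel, so they pass from Gaussian kernels to mixtures. They contain the same factor $\omega_k(R^2)$. Hence the attraction prevails once $R^2$ exceeds a multiple of $n$, whatever the kernel is.
\end{proof}

\begin{corollary}[Median rules]\label{cor:median}
Suppose that Assumption~\ref{asmp} holds with $b=0$. Use either rule in \eqref{eq:median}, with $h_0\le1/\beta$ and a constant step size $\eta\le h_0/2$. Then
\[
\frac{\Var(\bX_T)}{\Var(\pi)}\le33\Lambda\kappa^3\,\frac nd
\qquad\text{for all}\quad
T\ge\frac{14\Lambda\kappa n}{\alpha\eta}\log\frac{\alpha R(\bX_0)^2}{n}.
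\]
\end{corollary}

If $\bX_0$ consists of exact samples from $\pi$, then $\E[\alpha R(\bX_0)^2]\le d$. With $\kappa$ bounded and $\eta$ of order $1/\beta$, the algorithm thus loses all but an $O(n/d)$ fraction of the variance within $O(n\log d)$ iterations, with probability at least $1-1/d$.

For targets with very distant modes, $b$ can be of order $d$, and \eqref{eq:ratio} is then uninformative. The collapse still occurs in any well-conditioned factor of the target.

\begin{theorem}[Collapse in a factor]\label{thm:factor}
Suppose that $\pi=\pi_1\otimes\pi_2$ along an orthogonal decomposition of $\R^d$, where $\pi_1$ satisfies Assumption~\ref{asmp} and $\pi_2$ has an arbitrary differentiable potential. Then Theorem~\ref{thm:main} holds for SVGD on $\pi$, with the constants of $\pi_1$ and with $R$ computed from the first components of the particles.
\end{theorem}

For example, let $\pi$ be a mixture of $J$ Gaussians with identity covariance and arbitrary means. Orthogonally to the span of the means, the target has total variance at least $d-J$, while every fixed point has total variance at most an absolute constant times $n$.

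\begin{remark}{\rm (Variants of SVGD)}
Multiplying the forces by an invertible matrix does not change the fixed points. Theorem~\ref{thm:main}(i) therefore also covers coordinatewise step sizes and other preconditioners. Multiplying the repulsion by a factor $c>0$ gives the fixed points of the potential $V/c$, so these satisfy $\alpha R^2\le\max\{4b,c\Lambda\kappa n\}$. For a well-conditioned strongly log-concave target, this modification can restore the variance only if $c=\Omega(d/n)$.
\end{remark}

\subsection{Matching lower bound}

The order $n$ in Theorem~\ref{thm:main} is attained for every target, by a rule that needs no tuning.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that Assumption~\ref{asmp} holds and $d\ge32\Lambda\kappa^3+8\kappa^2b$. Use rule {\rm(a)} in \eqref{eq:median} with $h_0\le1/(20\beta)$. For every $r_0>0$ there is $\eta_0>0$ such that, for every constant step size $\eta\le\eta_0$ and Lebesgue-almost every $\bX_0$ with $R(\bX_0)\le r_0$,
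\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\Var(\bX_t)\ge\frac{\min\{n,d\}}{320\,\beta}.
\]
\end{theorem}

In this setting, if $b=0$ and $n\le d$, the long-run average of $\Var(\bX_t)/\Var(\pi)$ lies between
\[
\frac1{320\kappa}\cdot\frac nd\qquad\text{and}\qquad32\Lambda\kappa^3\cdot\frac nd .
\]
An exceptional set of initializations is unavoidable, because particles that coincide never separate.

\begin{proof}[Proof sketch]
If the bandwidth is much smaller than $\min\{n,d\}/\beta$, one iteration expands volume in $\R^{n\times d}$. By Theorem~\ref{thm:main}, the trajectories stay in a bounded set. Volume therefore cannot grow at a positive exponential rate, except along a null set of trajectories. This bounds the time average of $1/h_t$.
\end{proof}

\subsection{Optimal constant at fixed points}

Integration by parts gives $\E_\pi\ip{x-c}{\nabla V(x)}=d$ for every $c\in\R^d$, under mild decay conditions. Our last result shows that the particles reproduce at most $n-1$ of these $d$ units when they are weighted by their kernel density. It does not use Assumption~\ref{asmp}, and it allows any metric.

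\begin{theorem}[Gaussian kernels in any metric]\label{thm:virial}
Let $V$ be differentiable, and let $k(x,x')=\exp(-\frac12(x-x')^\top M(x-x'))$ with $M$ positive definite. Let $\bX$ be a fixed point, and put $p_i=\sum_jk(x_i,x_j)/\sum_{l,j}k(x_l,x_j)$. Then, for every $c\in\R^d$,
\[
\sum_ip_i\ip{x_i-c}{\nabla V(x_i)}\le\min\{n-1,d\}.
\]
For $n\le d+1$, the constant $n-1$ cannot be lowered. If $M=(2/h)I$ and $\nabla V$ is $\beta$-Lipschitz, the left side is also at most $(1+\beta h/2)\log n$.
\end{theorem}

For an $\alpha$-strongly convex potential this gives $\sum_ip_i\|x_i-x_*\|^2\le(n-1)/\alpha$, with no condition number. The last bound shows that, with $\beta h$ bounded, the weighted identity requires exponentially many particles in $d$.

\begin{remark}{\rm (Limitations)}
The upper and lower bounds match in $n$ and $d$, but not in $\kappa$. Theorem~\ref{thm:lower} concerns time averages and small steps, and it is specific to rule (a); other rules may retain much less variance. Anisotropic kernels are covered only through Theorem~\ref{thm:virial}, which concerns fixed points and uses the weights $p_i\ge n^{-2}$.
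\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the order of the variance that SVGD can retain in high dimensions. For well-conditioned targets and $n\le d$, the best achievable fraction over all admissible kernels and all selection rules is $\Theta(n/d)$. The upper bound needs neither a Gaussian target nor any assumption on the geometry or the convergence of the particles. A method that uses $o(d)$ particles must therefore change more than the profile and the bandwidth of its kernel. The optimal dependence on the condition number and the case of general non-radial kernels remain open.

\appendix

\section{Details of Theorem~\ref{thm:gram}}\label{app:gram}

We prove the version with the unit vectors $\psi_j$. Taking them all equal gives the first version. Write
\[
r_j=\|y_j\|,\qquad w_j=e^{-r_j^2/2},\qquad \mA=\sum_{i,j}k_{ij}\ip{G_i}{G_j}.
\]

\subsection*{Step 1: odd degrees as square matrices}
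For each integer $m\ge0$, define
\[
u_{jm}=\psi_j\otimes y_j^{\otimes m}\otimes y_j,\qquad
v_{jm}=\psi_j\otimes y_j^{\otimes m}\otimes G_j,\qquad
T_m=\sum_jw_j\,u_{jm}v_{jm}^\top .
\]
The vectors $u_{jm}$ and $v_{jm}$ lie in the same space, so $T_m$ is square. Expanding $e^{\ip{y_i}{y_j}}$ gives
\[
\mA=\sum_{a\ge0}\frac1{a!}\sum_{i,j}w_iw_j\ip{\psi_i}{\psi_j}^2\ip{y_i}{y_j}^a\ip{G_i}{G_j}.
\]
Each inner sum is the squared norm of $\sum_jw_j\psi_j^{\otimes2}\otimes y_j^{\otimes a}\otimes G_j$, and so is nonnegative. For $a=2m+1$ it equals $\sum_{i,j}w_iw_j\ip{u_{im}}{u_{jm}}\ip{v_{im}}{v_{jm}}=\|T_m\|_F^2$. Hence
\begin{equation}\label{eq:frob}
\sum_{m\ge0}\frac{\|T_m\|_F^2}{(2m+1)!}\le\mA .
\end{equation}

\subsection*{Step 2: the traces}
Let $c_m=1/(2^mm!)$, and let $N_j$ be a Poisson variable with mean $r_j^2/2$. Then $c_mw_jr_j^{2m}=\Pr(N_j=m)$, with the convention $0^0=1$. Since $\ip{u_{jm}}{v_{jm}}=r_j^{2m}\ip{y_j}{G_j}$,
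\begin{equation}\label{eq:trace}
\sum_{m\ge0}c_m\tr T_m=\sum_j\ip{y_j}{G_j}.
\end{equation}

\subsection*{Step 3: localization of the rank}
Put $s_j=r_j\sqrt\ell+2\ell$, and let $W_j$ be the set of integers $m\ge0$ with $|m-r_j^2/2|\le s_j$. A Poisson variable $N$ with mean $\mu$ satisfies the Chernoff bound
\[
\Pr(|N-\mu|\ge s)\le2\exp\Bigl(-\frac{s^2}{2(\mu+s)}\Bigr).
\]
We have $s_j^2-2\ell s_j=s_jr_j\sqrt\ell\ge\ell r_j^2$, so $\Pr(N_j\notin W_j)\le2e^{-\ell}$.

Let $n_m$ be the number of indices $j$ with $m\in W_j$. Let $\Pi_m$ be the orthogonal projection onto the span of the corresponding vectors $u_{jm}$. Then $\|\Pi_m\|_F^2\le n_m$, and $I-\Pi_m$ annihilates these vectors. Therefore
\[
\tr T_m=\tr(\Pi_mT_m)+\tr((I-\Pi_m)T_m)
\le\sqrt{n_m}\,\|T_m\|_F+\sum_{j:\,m\notin W_j}w_jr_j^{2m+1}\|G_j\| .
\]
Multiply by $c_m$ and sum over $m$. The last terms contribute $\sum_jr_j\|G_j\|\Pr(N_j\notin W_j)$. By \eqref{eq:trace}, the Cauchy--Schwarz inequality and \eqref{eq:frob},
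\begin{equation}\label{eq:cs}
\sum_j\ip{y_j}{G_j}\le\Bigl(\sum_{m\ge0}c_m^2(2m+1)!\,n_m\Bigr)^{1/2}\mA^{1/2}+2e^{-\ell}\sum_jr_j\|G_j\| .
\end{equation}

\subsection*{Step 4: counting}
We have
\[
\Bigl(4^{-m}\binom{2m}m\Bigr)^2=\prod_{a=1}^m\Bigl(\frac{2a-1}{2a}\Bigr)^2\le\prod_{a=1}^m\frac{2a-1}{2a+1}=\frac1{2m+1}.
\]
Thus $c_m^2(2m+1)!=(2m+1)4^{-m}\binom{2m}m\le\sqrt{2m+1}$, and
\[
\sum_{m\ge0}c_m^2(2m+1)!\,n_m\le\sum_j\sum_{m\in W_j}\sqrt{2m+1}\le\sum_j(2s_j+1)\sqrt{r_j^2+2s_j+1}.
\]
Since $\ell\ge1$,
\[
2s_j+1\le\ell(2r_j+5)\le\ell\sqrt{29(1+r_j^2)},\qquad
r_j^2+2s_j+1\le\ell(r_j^2+2r_j+5)\le6\ell(1+r_j^2).
\]
As $\sqrt{29\cdot6}<14$, the $j$-th summand is at most $14\ell^{3/2}(1+r_j^2)$. Substituting this into \eqref{eq:cs} proves \eqref{eq:gram}. \qed

\section{Proofs}\label{app:proofs}

Whenever Assumption~\ref{asmp} is in force, we translate and add a constant so that $x_*=0$ and $V(0)=0$. Then $V\ge0$ and $\|\nabla V(x)\|\le\beta\|x\|$.

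\begin{lemma}\label{lem:basic}
Under Assumption~\ref{asmp}, we have $\frac38\alpha\|x\|^2-b\log2\le V(x)\le\frac\beta2\|x\|^2$, and \eqref{eq:target} holds.
\end{lemma}

\begin{proof}
The upper bound follows from smoothness. For the lower bound,
\[
V(x)\ge V(x)-V(x/2)=\int_{1/2}^1\ip{x}{\nabla V(sx)}\,\mathrm ds\ge\int_{1/2}^1\Bigl(\alpha s\|x\|^2-\frac bs\Bigr)\mathrm ds .
\]
So $\pi$ has sub-Gaussian tails, and integration by parts gives $\E_\pi\ip{x-c}{\nabla V}=d$ for all $c$, as well as $\E_\pi\|\nabla V\|^2=\E_\pi\Delta V\le\beta d$. Taking $c=\E_\pi x$ and applying Cauchy--Schwarz yields $d^2\le\beta d\Var(\pi)$. Taking $c=0$ yields $\alpha\E_\pi\|x\|^2-b\le d$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:factor}}

We treat both theorems at once. Write each particle as $(x_i,x_i')$, where $x_i$ is its component in the factor that satisfies Assumption~\ref{asmp}, and let $V$ be the potential of that factor. For Theorem~\ref{thm:main}, the components $x_i'$ are absent. In this subsection, $\bX$ has rows $x_i$, the matrix $\bG$ has rows $G_i=\nabla V(x_i)$, and $R=R(\bX)$.

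Let $k_{ij}$ and $q_{ij}\ge0$ be the values of $k$ and $q$ at the full particles. Let $\bK=(k_{ij})$, and let $\bL$ be the graph Laplacian with weights $q_{ij}$. The first components of the forces \eqref{eq:force} are the rows of $\bL\bX-\bK\bG$. Define
\[
\mA=\tr(\bG^\top\bK\bG)\ge0,\qquad
\mS=\tr(\bX^\top\bL\bX)=\frac12\sum_{i,j}q_{ij}\|x_i-x_j\|^2 .
\]
By smoothness,
\begin{equation}\label{eq:cross}
\tr(\bG^\top\bL\bX)=\frac12\sum_{i,j}q_{ij}\ip{x_i-x_j}{G_i-G_j}\le\beta\mS .
\end{equation}

\begin{lemma}[Repulsion and attraction]\label{lem:forces}
Let $k$ be admissible, and set $\omega_k(0)=0$. Then $\mS\le n^2\omega_k(R^2)$. If $\alpha R^2\ge4b$, then also $\mA\ge n\alpha^2R^2\,\omega_k(R^2)/\Lambda$.
\end{lemma}

\begin{proof}
The quantities $\mA$, $\mS$ and $\omega_k(R^2)$ are linear in $\nu$. We may therefore assume that $\nu$ is a point mass at some $g>0$.

Put $z_{ij}=g\|x_i-x_j\|^2/2$. The mean of $z_{ij}$ over $[n]^2$ is $g\Var(\bX)\le gR^2$. The function $z/(1+z)$ is concave and increasing, so
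\[
\mS\le\sum_{i,j}z_{ij}e^{-z_{ij}}\le\sum_{i,j}\frac{z_{ij}}{1+z_{ij}}\le n^2\frac{gR^2}{1+gR^2}.
\]

For the second claim, choose unit vectors with $\ip{\psi_i}{\psi_j}=e^{-g\|x_i'-x_j'\|^2/4}$. They exist because the Gaussian kernel is positive semidefinite. Apply Theorem~\ref{thm:gram} with $y_j=\sqrt g\,x_j$ and $\ell=\log(8\kappa)$, so that $2e^{-\ell}=\alpha/(4\beta)$. The left side of \eqref{eq:gram} is at least
\[
\sqrt g\,n\Bigl(\alpha R^2-b-\frac{\alpha R^2}4\Bigr)\ge\frac{\sqrt g\,n\alpha R^2}2 .
\]
Squaring gives $gn^2\alpha^2R^4/4\le14\ell^{3/2}n(1+gR^2)\mA$. This is the claim, since $\Lambda=56\ell^{3/2}$.
\end{proof}

\begin{proof}[Proof of part {\rm(i)}]
At a fixed point, $\bK\bG=\bL\bX$, so $\mA\le\beta\mS$ by \eqref{eq:cross}. Suppose that $\alpha R^2>4b$. Then $\omega_k(R^2)>0$, and Lemma~\ref{lem:forces} gives $n\alpha^2R^2/\Lambda\le\beta n^2$. That is, $\alpha R^2\le\Lambda\kappa n$.
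\end{proof}

\begin{proof}[Proof of part {\rm(ii)}]
Let $U_t$ be the value of $\frac1n\sum_iV(x_i)$ at iteration $t$, and let $R_t=R(\bX_t)$. Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:UR}
0\le U_t\le\frac\beta2R_t^2,\qquad \alpha R_t^2\le\frac83U_t+2b .
\end{equation}
Fix an iteration, and put $\bar q=\max_{i,j}q_{ij}$. We have $0\preceq\bK\preceq nI$ and $0\preceq\bL\preceq n\bar qI$. Hence
\[
\|\bL\bX-\bK\bG\|_F^2\le2n\bar q\,\mS+2n\mA .
\]
Using smoothness, \eqref{eq:cross} and then \eqref{eq:step},
\begin{equation}\label{eq:descent}
n(U_{t+1}-U_t)\le\frac{\eta_t}n(\beta\mS-\mA)+\frac{\beta\eta_t^2}{n}(\bar q\,\mS+\mA)
\le\frac{\eta_t}n\Bigl(2\beta\mS-\frac{\mA}2\Bigr).
\end{equation}
Set $B=\max\{4b,8\Lambda\kappa n\}$ and $\theta_t=\alpha\eta_t\omega_t/(2\Lambda\kappa n)$. There are two cases.

Suppose that $\alpha R_t^2\ge B$. Then $R_t^2\ge n/\alpha$, so $\omega_t=\omega_{k_t}(R_t^2)$. Also, $2\beta\le\alpha^2R_t^2/(4\Lambda n)$. By \eqref{eq:descent}, Lemma~\ref{lem:forces} and \eqref{eq:UR},
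\[
U_{t+1}\le U_t+\eta_t\omega_t\Bigl(2\beta-\frac{\alpha^2R_t^2}{2\Lambda n}\Bigr)
\le U_t-\eta_t\omega_t\frac{\alpha^2R_t^2}{4\Lambda n}\le(1-\theta_t)U_t\le e^{-\theta_t}U_t .
\]

Suppose instead that $\alpha R_t^2<B$. Using only $\mA\ge0$ and $\mS\le n^2$ in \eqref{eq:descent},
\[
U_{t+1}\le U_t+2\beta\eta_t\le\frac{\kappa B}2+1\le\kappa B .
\]

By induction, $U_T\le\max\{\kappa B,\,U_0e^{-\Theta_T}\}$, where $\Theta_T=\sum_{t<T}\theta_t$. Applying \eqref{eq:UR} at times $T$ and $0$, and using $2b\le B/2$, we conclude that
\[
R_T^2\le\Bigl(\frac{8\kappa}3+\frac12\Bigr)\frac B\alpha+\frac{4\kappa}3R_0^2e^{-\Theta_T}
\le\frac{4\kappa B}\alpha+2\kappa R_0^2e^{-\Theta_T}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:median}}

At least half of the pairs have squared distance at least $\med(\bX)$. Therefore
\begin{equation}\label{eq:medvar}
\Var(\bX)\ge\frac{n(n-1)}{4n^2}\med(\bX)\ge\frac18\med(\bX).
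\end{equation}
Both rules have $q_t\le2/h_0$, so \eqref{eq:step} holds. Let $s=\max\{R(\bX_t)^2,n/\alpha\}$. By \eqref{eq:medvar} and $h_0\le1/\beta\le s$, the bandwidth $h$ at iteration $t$ is at most $8s/\log2\le12s$. Hence $\omega_t=2s/(h+2s)\ge1/7$.

For the stated $T$, the second term in Theorem~\ref{thm:main}(ii) is then at most $2\kappa n/\alpha\le\Lambda\kappa^2n/\alpha$. So $\Var(\bX_T)\le33\Lambda\kappa^2n/\alpha$, and the claim follows from \eqref{eq:target}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $h=h(\bX)=\max\{\med(\bX),h_0\}$ and $z_{ij}=\|x_i-x_j\|^2/h$. With $G_j=\nabla V(x_j)$, the force is
\[
F_i(\bX)=\sum_je^{-z_{ij}}\Bigl(\frac2h(x_i-x_j)-G_j\Bigr).
\]
The field $\bF=(F_1,\dots,F_n)$ on $\R^{n\times d}$ is locally Lipschitz. Let $\mathcal N$ be the set on which two different pairs have the same squared distance, or some pair has squared distance $h_0$. It is a closed null set. Off $\mathcal N$, the function $h$ is locally either constant or equal to $\|x_a-x_{a'}\|^2$ for a fixed pair $(a,a')$, and $\bF$ is continuously differentiable.

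\begin{lemma}[Divergence]\label{lem:div}
If $d\ge100$ and $\bX\notin\mathcal N$, then
\[
\dv\bF(\bX)\ge\frac{n^2d}{8h}-\beta\Bigl(\frac{n^2}e+nd+\beta R(\bX)^2\Bigr).
\]
\end{lemma}

\begin{proof}
First differentiate with $h$ held fixed. After symmetrizing the term that contains the gradients, this part of the divergence is
\[
\frac1h\sum_{i\ne j}e^{-z_{ij}}\Bigl(2d-4z_{ij}-\ip{x_i-x_j}{G_i-G_j}\Bigr)-\sum_i\Delta V(x_i).
\]
At least half of the pairs have $z_{ij}\le1$, so $\sum_{i\ne j}e^{-z_{ij}}\ge n^2/(4e)$. Moreover, $\ip{x_i-x_j}{G_i-G_j}\le\beta hz_{ij}$, $ze^{-z}\le1/e$ and $\Delta V\le\beta d$. This part is therefore at least
\[
\frac{n^2}h\Bigl(\frac d{2e}-\frac4e\Bigr)-\beta\Bigl(\frac{n^2}e+nd\Bigr).
\]

The dependence of $h$ on $\bX$ contributes zero if $h$ is locally constant. Otherwise it contributes $2\ip{x_a-x_{a'}}{\partial_hF_a-\partial_hF_{a'}}$, where $\|x_a-x_{a'}\|=\sqrt h$ and
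\[
h\,\partial_hF_i=\sum_je^{-z_{ij}}\Bigl((z_{ij}-1)\frac2h(x_i-x_j)-z_{ij}G_j\Bigr).
\]
We have $|z-1|\sqrt z\,e^{-z}\le1/2$ for $z\ge0$, and $\sum_j\|G_j\|\le n\beta R$. Hence $\|h\,\partial_hF_i\|\le n/\sqrt h+n\beta R/e$. The absolute value of the contribution is thus at most
\[
\frac{4n}h+\frac{4n\beta R}{e\sqrt h}\le\frac{3n^2}h+\beta^2R^2 .
\]
Finally, $d/(2e)-4/e-3\ge d/8$ for $d\ge100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mB_0=\{R\le r_0\}$, and take $\eta\le h_0/2$, so that \eqref{eq:step} holds. By Theorem~\ref{thm:main}(ii), all trajectories that start in $\mB_0$ stay in an open ball $\mB$ that does not depend on $\eta$. As in the proof of Corollary~\ref{cor:median}, $\omega_t\ge1/7$. The condition on $d$ then gives
\begin{equation}\label{eq:absorb}
\limsup_{t\to\infty}\beta R(\bX_t)^2\le16\kappa^2\max\{b,2\Lambda\kappa n\}\le nd .
\end{equation}
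It also implies $d\ge100$.

Let $\lambda>0$ be a Lipschitz constant of $\bF$ on $\mB$, and set
\[
\eta_0=\min\Bigl\{\frac{h_0}2,\ \frac n{2\lambda},\ \frac{\beta n}{10\lambda^2}\Bigr\}.
\]
For $\eta\le\eta_0$, the map $\Phi=\mathrm{id}+(\eta/n)\bF$ is bi-Lipschitz from $\mB$ onto its image. Preimages of null sets are null, so almost every trajectory from $\mB_0$ avoids $\mathcal N$ at all times.

At a point of $\mB\setminus\mathcal N$, each of the $nd$ complex eigenvalues $\zeta$ of $(\eta/n)D\bF$ satisfies $|\zeta|\le\eta\lambda/n\le1/2$. Hence $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$, and summing over the eigenvalues gives
\begin{equation}\label{eq:logdet}
\log|\det D\Phi|\ge\frac\eta n\bigl(\dv\bF-\eta\lambda^2d\bigr)\ge\frac\eta n\Bigl(\dv\bF-\frac{\beta nd}{10}\Bigr).
\end{equation}
Put $J_T(\bX_0)=\prod_{t<T}|\det D\Phi(\bX_t)|$. The $T$-th iterate of $\Phi$ is an injective Lipschitz map from $\mB_0$ into $\mB$. By the change of variables formula, $\int_{\mB_0}J_T\le\operatorname{vol}(\mB)$. Thus $\sum_{T\ge1}J_T/T^2$ is integrable and finite almost everywhere. In particular, $\limsup_TT^{-1}\log J_T\le0$ almost everywhere.

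We combine this with \eqref{eq:logdet}, Lemma~\ref{lem:div} and \eqref{eq:absorb}. For almost every $\bX_0\in\mB_0$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac1{h(\bX_t)}
\le\frac{8\beta}{n^2d}\Bigl(\frac{n^2}e+2nd+\frac{nd}{10}\Bigr)\le\frac{20\beta}{\min\{n,d\}} .
\]
By Jensen's inequality, the time averages of $h(\bX_t)$ have lower limit at least $\min\{n,d\}/(20\beta)$. Since $\med(\bX_t)\ge h(\bX_t)-h_0$ and $h_0\le\min\{n,d\}/(40\beta)$, those of $\med(\bX_t)$ have lower limit at least $\min\{n,d\}/(40\beta)$. The theorem follows from \eqref{eq:medvar}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:virial}}

Put $y_i=M^{1/2}(x_i-c)$ and $G_i=M^{-1/2}\nabla V(x_i)$. Then $k_{ij}=k(x_i,x_j)=e^{-\|y_i-y_j\|^2/2}$, and the fixed point equations read
\begin{equation}\label{eq:fp}
\sum_jk_{ij}G_j=\sum_jk_{ij}(y_i-y_j),\qquad i\in[n].
\end{equation}
Let $D_i=\sum_jk_{ij}$ and $E=\sum_iD_i$. The quantity to be bounded is $E^{-1}\sum_iD_i\ip{y_i}{G_i}$.

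Summing \eqref{eq:fp} over $i$ gives $\sum_jD_jG_j=0$. The quantity therefore does not depend on $c$, and we take $c=x_1$. The $y_i$ now span a subspace of dimension $r\le\min\{n-1,d\}$. Replacing each $G_j$ by its projection onto this subspace preserves \eqref{eq:fp} and all the products $\ip{y_i}{G_j}$. So we may work in $\R^r$. Define
\[
\mA=\sum_{i,j}k_{ij}\ip{G_i}{G_j},\quad
\mC=\frac12\sum_{i,j}k_{ij}\ip{y_i-y_j}{G_i-G_j},\quad
\mS=\frac12\sum_{i,j}k_{ij}\|y_i-y_j\|^2 .
\]
Pairing \eqref{eq:fp} with $G_i$ and summing gives $\mA=\mC$. Pairing it with $y_i$ gives $\sum_{i,j}k_{ij}\ip{y_i}{G_j}=\mS$. Expanding the definition of $\mC$ then yields
\begin{equation}\label{eq:vir}
\sum_iD_i\ip{y_i}{G_i}=\mC+\mS .
\end{equation}

Let $k_0(y,y')=e^{-\|y-y'\|^2/2}$ on $\R^r$, with reproducing kernel Hilbert space $\mathcal H$. The usual computation of the kernelized Stein discrepancy \citep{liu2016ksd} gives
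\[
0\le\Bigl\|\sum_j\bigl(\nabla_{y_j}k_0(y_j,\cdot)-G_jk_0(y_j,\cdot)\bigr)\Bigr\|_{\mathcal H^r}^2
=(rE-2\mS)-2\mC+\mA .
\]
Since $\mA=\mC$, we get $\mC+\mS\le rE-\mS\le rE$. Together with \eqref{eq:vir}, this proves the first bound.

If $M=(2/h)I$ and $\nabla V$ is $\beta$-Lipschitz, then $\mC\le(\beta h/2)\mS$. By Jensen's inequality and $E\ge n$,
\[
\frac{\mS}E=\sum_{i,j}\frac{k_{ij}}E\log\frac1{k_{ij}}\le\log\frac{n^2}E\le\log n .
\]
Together with \eqref{eq:vir}, this proves the last bound.

For sharpness, let $n\le d+1$ and $V(x)=\|x\|^2/2$. Given $z>0$, put $g=(e^z-1)/n$ and $M=gI$. Let $\bX$ be a regular simplex centered at the origin with squared edge length $2z/g$. Then $k_{ij}=e^{-z}$ for $i\ne j$, and
\[
F_i(\bX)=\bigl(gne^{-z}-(1-e^{-z})\bigr)x_i=0 .
\]
The weights are uniform, and $\ip{x_i}{\nabla V(x_i)}=\|x_i\|^2=(n-1)z/(e^z-1)$. This tends to $n-1$ as $z\to0$. (At $z=1$ it equals $(n-1)/(e-1)$, in agreement with \citet{ba2022}.) \qed

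\end{document}
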